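# Counting Canonical Coordinates in Unknown Circular Noise: A Dimension-Free Wilks Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Criteria for the number of canonical coordinates compare a goodness-of-fit term with its degrees of freedom $\gamma$. This study justifies that comparison for circular complex data without a consistent noise covariance estimate and without a lower bound on signal strength. We observe $n$ noisy copies of a vector in $\mathbb C^N$ and test whether it lies in a complex analytic set of codimension at most $\gamma$, such as the matrices of bounded rank. For i.i.d. circular Gaussian noise and fixed $\gamma$, we prove that the worst-case null tail of the minimized Hotelling statistic converges, as $n\to\infty$, to that of $\frac12\chi^2_{2\gamma}$. The worst case is over all such sets, all covariances and all dimensions, including $N\gg n$. For independent circular noise with arbitrary laws, a randomized version using held-out observations satisfies the same bound at every $n$, up to an explicit term that decays exponentially in the number held out. No moments are required. In a linear two-channel model with conditionally independent circular residual blocks, this gives an order estimator with a distribution-free, finite-sample bound on overestimation.

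**INDEX TERMS** Canonical coordinates, model selection, Wilks' theorem, circular noise, singular hypotheses.

## I. INTRODUCTION

Canonical correlation analysis (CCA) describes the linear dependence between two random vectors through pairs of canonical coordinates [1], [2]. When the vectors are the outputs of separated sensor arrays, the number of correlated pairs indicates how many sources the arrays share. This number is traditionally estimated by sequential tests [3] or information criteria [4].

Seghouane and Shokouhi [5] assess a candidate order $m$ by the sum of the smallest squared sample canonical correlations. For arrays of sizes $p$ and $q$, their penalty is proportional to $\gamma=(p-m)(q-m)$. Their argument takes the dimensions as fixed and the nonzero correlations as bounded away from zero. It leads to a weighted chi-square law involving a $pq\times pq$ covariance matrix $\Omega$. Because $\Omega$ is hard to obtain, they treat the weights as equal. This raises the question studied here: can a goodness-of-fit term have $\gamma$ degrees of freedom whatever the noise, the dimensions and the signal strengths?

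Weighting by an estimate of $\Omega^{-1}$, as Cragg and Donald do [6], recovers the chi-square limit of Wilks [7] at regular points in fixed dimension. Two difficulties remain. The estimate is singular when there are fewer observations than parameters. Also, weak sources place the parameter near a singularity of the hypothesis, where the limit changes [8].

Existing methods address parts of this problem. The rank and subvector tests in [9], [10] allow general covariances but are asymptotic in fixed dimension. The bounds in [11] use a known or consistently estimated covariance and depend on the curvature of the hypothesis. Universal inference [12] needs no regularity, but it cannot reject when the null likelihood is unbounded, as happens with an unrestricted covariance and $N\ge n$. Distribution-free bounds for Hotelling's statistic under symmetry [13], [14] concern linear hypotheses.

The closest earlier result is geometric. Klartag [15] proved that, among zero sets of holomorphic maps $\mathbb C^n\to\mathbb C^\gamma$ that contain the origin, a subspace of codimension $\gamma$ has the neighborhoods of least Gaussian measure. Read statistically, this is a Wilks bound for circular Gaussian noise with *known* covariance.

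The primary contribution of this study is to remove first the known covariance and then the Gaussian law.

- Theorem 1 treats the ordinary Hotelling statistic, minimized over the hypothesis. For i.i.d. circular Gaussian noise and fixed codimension, the chi-square bound holds asymptotically, uniformly over dimensions, covariances and complex analytic hypotheses.
- Theorem 2 gives a finite-sample bound for a randomized statistic with held-out observations, assuming only independent circular errors.

Both proofs work with the weights assigned to the $n$ observations, which eliminates $N$ and $\Omega$. The main obstacle is that the weights must have an exactly prescribed sum, since otherwise the unknown mean does not cancel. A bound on neighborhoods does not provide such an exact intersection. We obtain it from two arguments. The first is a comparison for distance functions in the tradition of [16]. The second uses harmonic measure and is related in spirit to Alexander's projection theorem [17].

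Section II gives the model. Section III defines the statistics and states the main results. Section IV applies them to two arrays, and Section V concludes. The proofs are in the appendices.

## II. BACKGROUND

We write $\langle a,b\rangle=b^Ha$, $|a|$ for the Euclidean norm, and $^+$ for the pseudoinverse. A random vector $\xi$ is *circular* if $\omega\xi$ has the law of $\xi$ whenever $|\omega|=1$. The variable $\Gamma_\gamma$ has the gamma law with shape $\gamma$ and scale one, so $2\Gamma_\gamma\sim\chi^2_{2\gamma}$. Throughout, $\gamma\ge1$ is an integer.

### A. CCA AND CANONICAL COORDINATES

Let $x\in\mathbb C^p$ and $y\in\mathbb C^q$ have nonsingular covariances, and put $s=\min(p,q)$. The canonical correlations are the singular values of $\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. The number $r$ of nonzero ones is the rank of the regression matrix $B=\Sigma_{yx}\Sigma_{xx}^{-1}$.

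We group the snapshots into blocks and assume

$$Y_i=BX_i+E_i, \tag{1}$$

where each $X_i$ has full row rank and, given all the $X_i$, the matrices $E_i$ are independent and circular. The law of $E_i$ may vary with $i$, depend on $X_i$, and have arbitrary dependence within the block. If moments do not exist, we define $r=\operatorname{rank}B$ through (1).

As in group-based inference [18], each block supplies an estimate $b_i=\operatorname{vec}(Y_iX_i^+)$. These estimates have the form

$$b_i=\theta+\xi_i\in\mathbb C^N,\qquad i=1,\dots,n, \tag{2}$$

with $N=pq$, $\theta=\operatorname{vec}B$ and $\xi_i=\operatorname{vec}(E_iX_i^+)$. Section III uses only (2).

### B. DIMENSIONALITY AS AN ANALYTIC HYPOTHESIS

A closed set $V\subset\mathbb C^N$ is *analytic* if it is locally the common zero set of finitely many holomorphic functions. It has *codimension at most $\gamma$* if its complex dimension is at least $N-\gamma$ at each of its points. The set $V_m$ of $q\times p$ matrices of rank at most $m$ has this property with

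$$\gamma_m=(p-m)(q-m).$$

So does every fiber of a holomorphic map $\mathbb C^N\to\mathbb C^\gamma$, with the value $\gamma$.

We use two standard facts [19], which follow from the dimension inequality for intersections and the Puiseux parametrization.

**(F1)** The preimage under an affine map of an analytic set of codimension at most $\gamma$ has codimension at most $\gamma$.

**(F2)** If an analytic set has positive dimension at $z$, it contains a nonconstant holomorphic disc centered at $z$.

Let $\mathcal A(n,\gamma)$ denote the analytic subsets of $\mathbb C^n$ that have codimension at most $\gamma$ and contain the origin.

## III. PROPOSED METHOD

We measure the fit of the hypothesis $\theta\in V$ by the least change of weights that moves the sample mean into $V$:

$$T=\min\Big\{|w-\mathbf 1|^2:\ w\in\mathbb C^n,\ \sum_iw_i=n,\ \frac1n\sum_iw_ib_i\in V\Big\}. \tag{3}$$

An empty minimum is $+\infty$. This is Euclidean likelihood [20] with complex weights. Let $\bar b$ be the sample mean and $\hat\Omega=n^{-1}\sum_i(b_i-\bar b)(b_i-\bar b)^H$. Solving for the weights gives

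$$T=\min\big\{n(\bar b-v)^H\hat\Omega^+(\bar b-v):\ v\in V,\ \bar b-v\in\operatorname{range}\hat\Omega\big\}.$$

Thus $T$ is Hotelling's statistic minimized over $V$. When $\hat\Omega$ is invertible, $(1+T/n)^n$ is the Gaussian generalized likelihood ratio with unknown covariance. Definition (3) remains meaningful when $N\ge n$.

We begin with three geometric results. For $A\in\mathcal A(n,\gamma)$ and $M\ge0$, put

$$D_M(u)=\min_{z\in A}\big\{|u-z|^2+M|\langle u-z,u\rangle|^4\big\}. \tag{4}$$

*Proposition 1: If $A\in\mathcal A(n,\gamma)$ and $u\sim\mathcal{CN}(0,I_n)$, then $P(D_0(u)>c)\le P(\Gamma_\gamma>c)$ for all $c>0$.*

For sets defined by $\gamma$ global equations, this is Klartag's result [15, Corollary 1.2]. Rank constraints generally need more equations. Appendix A gives a different proof, which covers them and prepares for the next result.

*Proposition 2: Fix $\gamma$, $M>0$ and $c>0$. Let $u$ be uniform on a sphere about the origin of $\mathbb C^n$ with squared radius in $[n-1,n]$. Then*

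$$\limsup_{n\to\infty}\ \sup_{A\in\mathcal A(n,\gamma)}P(D_M(u)>c)\le P(\Gamma_\gamma>c).$$

The proof is in Appendix B. A bound on $|u-z|$ alone would allow $\langle u-z,u\rangle$ to be of order $\sqrt n$. Since $M$ is arbitrary, Proposition 2 makes this inner product small at no asymptotic cost. The following result will make it exactly zero.

*Proposition 3: Let $A\subset\mathbb C^d$ be analytic and of positive dimension at each of its points. Let $\|\cdot\|$ be a norm, $z_0\in A$, $R>\|z_0\|$ and $t\in\mathbb C\setminus\{0\}$. Let $g$ be a circular random vector with $|\langle z_0,g\rangle|\le\eta|t|$ almost surely, where $0\le\eta<1$. Then*

$$P\big(\exists z\in A:\ \|z\|\le R,\ \langle z,g\rangle=t\big)\ \ge\ \frac{1-\eta}{1+\eta}\ \inf_{\|z\|=R}P\big(|\langle z,g\rangle|\ge|t|\big). \tag{5}$$

The proof is in Appendix C. Propositions 2 and 3 yield the first main result.

**Theorem 1 (unknown covariance, any dimension):** *For every fixed $\gamma$ and $c>0$,*

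$$\lim_{n\to\infty}\ \sup P(T>c)=P(\Gamma_\gamma>c). \tag{6}$$

*Here $b_1,\dots,b_n$ are i.i.d. $\mathcal{CN}(\theta,\Omega)$. The supremum is over all $N$, all analytic $V\subset\mathbb C^N$ of codimension at most $\gamma$, all $\theta\in V$ and all $\Omega\succeq0$.*

The proof is in Appendix D. For a given level and tolerance, the sample size at which the chi-square critical value becomes reliable therefore depends on $\gamma$ alone.

The real analogue is false. For real Gaussian data with $\Omega=I$ and $N\ge n$, the affine hull of the observations misses $\theta$ almost surely. With probability close to one, it also misses a sufficiently small real sphere through $\theta$. Then $T=\infty$, although the hypothesis is smooth and has codimension one.

We next remove the Gaussian assumption. Set aside $k$ further observations $b'_j=\theta+\xi'_j$, called *pilots*. In applications, each pilot is the average of a group of held-out blocks. Draw reference weights $\rho\in\mathbb R^n$, independently of the data, in one of two ways:

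- **(a)** $\rho_i\ge0$, the $\rho_i^2$ are independent standard exponential variables, and $\kappa=\sqrt\pi/2$;
- **(b)** $\rho=\sqrt{\Gamma_n/n}\,\mathbf 1$ and $\kappa=1$.

For $w\in\mathbb C^n$ and $a\in\mathbb C^k$, put

$$\hat\theta(w,a)=\frac1{\kappa n}\sum_iw_ib_i+\sum_ja_jb'_j,\qquad t(w)=1-\frac1{\kappa n}\sum_iw_i .$$

The pilots carry the leftover weight $t(w)$. The modified goodness-of-fit term is

$$T^*=\min\Big\{|w-\rho|^2:\ \hat\theta(w,a)\in V,\ \ \sum_ja_j=t(w),\ \ \sum_j|a_j|\le2(\gamma+1)|t(w)|\Big\}. \tag{7}$$

**Theorem 2 (unknown law, any sample size):** *Let $V\subset\mathbb C^N$ be analytic of codimension at most $\gamma$, let $\theta\in V$, and let $k\ge J(\gamma+1)$ for an integer $J\ge1$. Suppose that all the errors $\xi_i,\xi'_j$ are independent and circular. With weights (a), for all $n$, $N$ and $c>0$,*

$$P(T^*>c)\le P(\Gamma_\gamma>c)+6^{-J}. \tag{8}$$

*If the $\xi_i$ are also i.i.d. Gaussian, then (8) holds with weights (b) as well.*

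The proof is in Appendix E. With weights (a), the errors need not have a common law or any finite moment. The next result quantifies the price of this generality at regular points.

*Proposition 4: Fix $N$. Suppose that $V=\{f=0\}$ near $\theta_0\in V$, where $f$ is holomorphic with values in $\mathbb C^\gamma$ and derivative $\Lambda$ at $\theta_0$. Let the $\xi_i$ be i.i.d. with a fixed circular law of covariance $\Omega$, where $\Lambda\Omega\Lambda^H=I_\gamma$. Let $\theta=\theta_0+h/\sqrt n$, $k\ge1$, and $\max_j|\xi'_j|\to0$ in probability. Then, with $Z\sim\mathcal{CN}(0,I_\gamma)$,*

$$T\xrightarrow{d}|Z+\Lambda h|^2,\qquad T^*\xrightarrow{d}|Z+\kappa\Lambda h|^2 .$$

The proof is in Appendix F. The limit for $T$ is classical. The pilot condition holds if each pilot averages $\ell$ further observations and $k/\ell\to0$, which is compatible with $J\to\infty$ and $k\ell=o(n)$. In this setting, (8) is asymptotically an equality at $h=0$. The local efficiency relative to $T$ is $\pi/4$ with weights (a) and one with weights (b).

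The theorems also give confidence sets. For any holomorphic $f:\mathbb C^N\to\mathbb C^\gamma$, apply Theorem 1 to $V=\{v:f(v)=f(\theta)\}$. Under its assumptions, the set

$$\Big\{f\Big(\frac1n\sum_iw_ib_i\Big):\ \sum_iw_i=n,\ |w-\mathbf 1|^2\le c\Big\}$$

covers $f(\theta)$ with probability at least $P(\Gamma_\gamma\le c)-o(1)$, uniformly in $f$, $N$, $\theta$ and $\Omega$.

## IV. APPLICATION TO TWO ARRAYS

### A. ARRAY MODEL

As in [5], let $x=A_x\mathbf s+w_x$ and $y=A_y\mathbf s+w_y$. Here $\mathbf s$ contains the common sources, and $w_x,w_y$ contain noise and local interference. Suppose that the snapshots of $(\mathbf s,w_x)$ are i.i.d. circular Gaussian, with $\Sigma_{xx}$ nonsingular. Suppose also that, given the data at the first array, the blocks of $w_y$ are circular, mutually independent and independent of the sources.

Write $\mathbf s=Hx+\tilde{\mathbf s}$, where $\tilde{\mathbf s}$ is circular Gaussian and independent of $x$. For blocks of at least $p$ snapshots, (1) holds with $B=A_yH$. If $A_y$ has full column rank and $H$ has full row rank, then $r$ is the number of common sources. The noise at the second array may be impulsive, nonstationary, or dependent on the signal at the first array.

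Theorem 2 with weights (a) applies to this model after conditioning on the $X_i$. Theorem 1 applies, for example, when one reference block is repeated and the $E_i$ are i.i.d. circular Gaussian with an arbitrary space-time covariance.

### B. ORDER SELECTION

Choose a lowest tested order $0\le m_0<s$, an integer $J\ge1$ and a penalty factor $c_n>1$. In addition to the $n$ main blocks, form $k=J(\gamma_{m_0}+1)$ pilots from disjoint groups of $\ell$ blocks. Let $T^*(m)$ be (7) with $V=V_m$, $\gamma=\gamma_m$ and weights (a). Using the penalty of [5], define

$$\hat r=1+\max\{m:\ m_0\le m<s,\ \ T^*(m)>c_n\gamma_m\}, \tag{9}$$

with $\hat r=0$ if the set is empty.

*Corollary 1: Under model (1), with $\pi_n=c_ne^{1-c_n}$,*

$$P(\hat r>r)\le\frac{\pi_n}{1-\pi_n}+(s-m_0)6^{-J}. \tag{10}$$

*Suppose in addition that $r>m_0$, that $\mathbb E\|E_iX_i^+\|_{\rm op}^2\le\nu^2$ for every block, and that $\ell\ge4k^2(\gamma_{m_0}+1)^2$. Then*

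$$P(\hat r<r)\le\frac{4\nu\,\big(1+\sqrt{c_n\gamma_{r-1}}\big)}{\sigma_r(B)}\sqrt{\frac{\log(p+q)}n}, \tag{11}$$

*where $\sigma_r(B)$ is the smallest nonzero singular value of $B$.*

The proof is in Appendix G. Bound (10) involves neither the noise laws nor the source strengths.

If $\gamma_{m_0}$ stays bounded and $c_n,J\to\infty$, the assumptions of (11) give consistency whenever

$$n\,\sigma_r^2(B)\gg c_n\nu^2\log(p+q).$$

In this nearly full-rank regime, the number of blocks can be far smaller than the $pq$ needed to invert $\hat\Omega$. For arrays of fixed size, one can take $m_0=0$ and cover every order.

## V. CONCLUSION

For circular data, the codimension of a complex analytic hypothesis is enough to calibrate a goodness-of-fit term. With i.i.d. Gaussian noise and fixed codimension, this holds asymptotically for Hotelling's statistic, uniformly in dimension and covariance. With arbitrary independent circular noise, it holds in finite samples for the randomized statistic (7), up to the term $6^{-J}$.

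The bounds can be conservative at singular points. They concern the global minima in (3) and (7), whose computation is not addressed here, and no simulations are reported. We have not determined whether affine hypotheses are exactly least favorable for $T$ at every finite $n$, or whether the efficiency $\pi/4$ can be improved without further assumptions.

## APPENDIX A
## PROOF OF PROPOSITION 1: DISTANCE TO AN ANALYTIC SET

*Proof:* The first three steps allow any $M\ge0$ and are reused in Appendix B. Write $D=D_M$, and let $C(u,z)$ be the cost minimized in (4). For a real function $F$, write $\partial F(a)=\sum_jF_ja_j$ and $\mathcal L_F(a)=\sum_{j,l}F_{j\bar l}a_j\bar a_l$, where subscripts denote Wirtinger derivatives.

*Step 1: Regularity.* The minimizers in (4) are locally bounded in $u$. Hence $D$ is locally an infimum of functions with uniformly bounded second derivatives, and so it is locally semiconcave.

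By Alexandrov's theorem [21], a semiconcave function has a second-order expansion almost everywhere. Its distributional Hessian is the pointwise Hessian plus a negative semidefinite singular measure. These statements also apply to smooth functions of $(u,D(u))$ that are nondecreasing in $D$.

*Step 2: Comparison along discs.* Let $D$ have a second-order expansion at $u$, and let $z$ be a minimizer. Since $C(\cdot,z)$ touches $D$ from above at $u$,

$$\partial D=\partial_uC,\qquad \mathcal L_D(a)\le\mathcal L_C(a,0)\quad\text{for all }a. \tag{12}$$

Let $\mathcal E$ be any subspace of dimension $\gamma+1$. By (F1) and (F2), $A\cap(z+\mathcal E)$ contains a disc

$$z(\zeta)=z+a\zeta^j+O(\zeta^{j+1}),\qquad 0\ne a\in\mathcal E .$$

For $\lambda\in\mathbb C$, choose any $j$th root and average the inequality

$$D(u+a\zeta^j)\le C\big(u+a\zeta^j,\,z(\lambda^{1/j}\zeta)\big)$$

over $|\zeta|=\epsilon$. In the Taylor expansions at $u$ and $(u,z)$, the linear terms and the unmixed quadratic terms average to zero. Dividing by $\epsilon^{2j}$ and letting $\epsilon\to0$ gives

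$$\mathcal L_D(a)\le\mathcal L_C(a,\lambda a)\quad\text{for all }\lambda\in\mathbb C. \tag{13}$$

Thus every subspace of dimension $\gamma+1$ contains a nonzero $a$ satisfying (13), even if $z$ is a singular point of $A$.

*Step 3: Test function.* Fix $0<c'<c$. Let $\psi$ be smooth and nondecreasing, equal to zero on $[0,c']$ and to one on $[c,\infty)$. For $S\in[1,2]$ and $0\le\tau\le S$, put

$$\Psi(\tau,\alpha)=\mathbb E\,\psi\big(|\sqrt\alpha\,e_1+\sqrt{S-\tau}\,Z|^2\big),\qquad Z\sim\mathcal{CN}(0,I_\gamma).$$

With primes denoting derivatives in $\alpha$, the radial heat equation reads

$$\Psi_\tau+\gamma\Psi'+\alpha\Psi''=0. \tag{14}$$

The Poisson mixture formula for the noncentral chi-square law shows that $\Psi^{(j)}$ is given by the same expectation, with $\psi^{(j)}$ and $\gamma+j$ in place of $\psi$ and $\gamma$. The derivatives of $\psi$ have compact support, so

$$\Psi'\ge0,\qquad |\Psi'|+|\Psi''|\le K e^{-\alpha/4} \tag{15}$$

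for a constant $K$ depending only on $\psi$. Also, $\Psi(0,0)\le P(S\Gamma_\gamma>c')$.

*Step 4: The case $M=0$.* Now $\mathcal L_C(a,\lambda a)=|1-\lambda|^2|a|^2$. By (12), every eigenvalue of $\mathcal L_D$ is at most one. By (13) with $\lambda=1$, at most $\gamma$ of them are positive. Hence, almost everywhere,

$$\operatorname{tr}\mathcal L_D\le\gamma,\qquad|\partial D|^2=D.$$

Take $S=1$ and $u_\tau\sim\mathcal{CN}(0,\tau I_n)$. Since $D-|u|^2$ is concave, (15) shows that the bounded function $\Psi(\tau,D)$ is globally semiconcave. The heat equation for the density of $u_\tau$, together with Step 1, gives

$$\frac d{d\tau}\mathbb E\,\Psi(\tau,D(u_\tau))\le\mathbb E\big[\Psi_\tau+\Psi'\operatorname{tr}\mathcal L_D+\Psi''|\partial D|^2\big]\le0.$$

As $D(0)=0$, we obtain $P(D(u_1)>c)\le\Psi(0,0)\le P(\Gamma_\gamma>c')$. Let $c'\uparrow c$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2: APPROXIMATE ORTHOGONALITY

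*Proof:* Assume $n\ge2\gamma+2$. Constants $K$ depend only on $\gamma$, $M$ and $\psi$, and may change from line to line.

*Step 1: Spherical means.* For $u\ne0$, let $\Delta_\perp F$ be the trace of $\mathcal L_F$ on the complex hyperplane $u^\perp$. Let $\partial_\perp F$ be the restriction of $\partial F$ to that hyperplane. For $\tau(u)=|u|^2/(n-1)$, we have $\partial_\perp\tau=0$ and $\Delta_\perp\tau=1$.

The operator $\Delta_\perp$ commutes with unitary maps and acts on radial functions as $d/d\tau$. Write $\mathbb E_\tau$ for the mean over the sphere $\tau(u)=\tau$. For smooth $F$, it follows that $\frac d{d\tau}\mathbb E_\tau F=\mathbb E_\tau\Delta_\perp F$. For locally semiconcave $F$, mollification and the sign of the singular part of the Hessian give

$$\mathbb E_SF-\mathbb E_{\tau_0}F\le\int_{\tau_0}^S\mathbb E_\tau[\Delta_\perp F]\,d\tau,\qquad0<\tau_0<S, \tag{16}$$

where the integrand uses pointwise derivatives.

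*Step 2: Differential inequality.* At a point as in Step 2 of Appendix A, put

$$d=u-z,\qquad\delta=\langle d,u\rangle,\qquad\beta=2M|\delta|^2\bar\delta .$$

Then $D=|d|^2+M|\delta|^4$. Let $a\perp u$ and $\mu=1-\lambda$. Along the line $(u+\zeta a,\ z+\zeta\lambda a)$, the quantity $\delta$ becomes

$$\delta+\bar\zeta\langle d,a\rangle+|\zeta|^2\mu|a|^2.$$

Consequently,

$$\mathcal L_C(a,\lambda a)=\big(|\mu|^2+2\operatorname{Re}(\beta\mu)\big)|a|^2+4M|\delta|^2|\langle d,a\rangle|^2 .$$

Consider the Hermitian form $\mathcal L_D(a)-4M|\delta|^2|\langle d,a\rangle|^2$ on $u^\perp$. By (12), its eigenvalues are at most $1+2|\beta|$. By (13) with $\mu=-\bar\beta$ and the Courant–Fischer theorem, all but $\gamma$ of them are at most $-|\beta|^2$. Since $n-1-\gamma\ge n/2$,

$$\Delta_\perp D-\gamma\le2\gamma|\beta|+4M|\delta|^2D-2nM^2|\delta|^6. \tag{17}$$

The first-order terms give $\partial D(a)=(1+\bar\beta)\langle a,d\rangle$ for $a\perp u$. Thus

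$$|\partial_\perp D|^2=|1+\beta|^2\big(|d|^2-|\delta|^2/|u|^2\big).$$

Using $|\delta|\le\sqrt D\,|u|$, we find

$$\big||\partial_\perp D|^2-D\big|\le M|\delta|^4+D(2|\beta|+|\beta|^2)+|\delta|\sqrt D/|u|. \tag{18}$$

*Step 3: Absorbing the errors.* Let $S\in[1,n/(n-1)]$ be the value of $\tau$ on the given sphere. Set $\eta=n^{-1/6}$ and

$$F=\Psi(\tau,D)+8\eta\,(1-e^{-D/8}).$$

The derivative of $F$ with respect to $D$ lies between $\eta e^{-D/8}$ and $Ke^{-D/8}$. Its second derivative is at most $\Psi''$. The chain rule and (14) give

$$\Delta_\perp F\le\gamma\eta+(\Psi'+\eta e^{-D/8})(\Delta_\perp D-\gamma)+\Psi''\,(|\partial_\perp D|^2-D).$$

Insert (15), (17) and (18), and use $M|\delta|^4\le D$. This yields

$$\Delta_\perp F\le\gamma\eta+e^{-D/8}\big[K(1+D)^3|\delta|-2\eta nM^2|\delta|^6\big]+K/|u| .$$

The maximum of the bracket over $|\delta|\ge0$ is at most $K(1+D)^{18/5}(\eta n)^{-1/5}$. Therefore, almost everywhere,

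$$\Delta_\perp F\le Kn^{-1/6}+K(n\tau)^{-1/2}.$$

Apply (16) and let $\tau_0\to0$. Since $F\ge\psi(D)$ at $\tau=S$ and $F(0)=\Psi(0,0)$,

$$P(D(u)>c)\le P(S\Gamma_\gamma>c')+Kn^{-1/6}.$$

The constant does not depend on $A$. Let $n\to\infty$ and then $c'\uparrow c$. ∎

## APPENDIX C
## PROOF OF PROPOSITION 3: EXACT INTERSECTION

*Proof:* Put $A_R=A\cap\{\|z\|\le R\}$ and $G_g=\{\langle z,g\rangle:z\in A_R\}$. Both sets are compact. For $\epsilon>0$, define

$$\chi_g(\zeta)=\min\big\{1,\ (2-\operatorname{dist}(\zeta,G_g)/\epsilon)_+\big\}.$$

On $|\zeta|<|t|$, let $H_g$ be the Poisson integral of the values of $\chi_g$ on the circle $|\zeta|=|t|$. On $|\zeta|\ge|t|$, set $H_g=1$.

Off the circle, $H_g$ is harmonic. At points of the circle lying in the open $\epsilon$-neighborhood of $G_g$, it is continuous and takes its maximum value, one. Hence $H_g$ is continuous and superharmonic on that neighborhood. It follows that

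$$\varphi(z)=\mathbb E\,H_g(\langle z,g\rangle)$$

is continuous on $A_R$ and superharmonic along every holomorphic disc in $A_R$.

For $\lambda>0$, the function $\varphi(z)-\lambda|z|^2$ cannot attain its minimum over $A_R$ at a point with $\|z\|<R$. Indeed, (F2) supplies a nonconstant disc through such a point, and the mean over a small circle in that disc is strictly below the central value. Letting $\lambda\to0$ gives

$$\varphi(z_0)\ge\min_{z\in A,\ \|z\|=R}\varphi(z)\ge\inf_{\|z\|=R}P(|\langle z,g\rangle|\ge|t|).$$

The Poisson kernel at $\langle z_0,g\rangle$ is at most $(1+\eta)/(1-\eta)$. Therefore

$$\varphi(z_0)\le\frac{1+\eta}{1-\eta}\,\mathbb E\,\chi_g(\omega t),$$

where $\omega$ is an independent uniform phase. As $\epsilon\downarrow0$, the last expectation tends to $P(\omega t\in G_g)$. By circularity, this equals $P(t\in G_g)$, which proves (5). ∎

## APPENDIX D
## PROOF OF THEOREM 1: UNKNOWN COVARIANCE

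*Proof:* The lower bound in (6) follows by taking $N=\gamma$, $V=\{0\}$ and $\Omega=I$, for which $T\xrightarrow{d}\Gamma_\gamma$. We prove the upper bound.

*Step 1: Reduction to a sphere.* The error matrix $(\xi_1,\dots,\xi_n)$ has the law of $\Xi U$, where $\Xi$ is a copy of it and $U$ is an independent Haar unitary matrix of order $n$. Condition on $\Xi$. By (F1),

$$A=\{z\in\mathbb C^n:\ \theta+\Xi z/n\in V\}$$

belongs to $\mathcal A(n,\gamma)$. Substituting $z=Uw$ and $u=U\mathbf 1$ in (3) gives

$$T=\min\{|u-z|^2:\ z\in A,\ \langle u-z,u\rangle=0\}, \tag{19}$$

with $u$ uniform on the sphere $|u|^2=n$. It suffices to bound (19) uniformly over $A$.

*Step 2: An approximate solution.* Fix $0<c_0<c$. Choose $0<\epsilon<1/4$ with $\sqrt{c_0}+\epsilon+\sqrt\epsilon\le\sqrt c$. Generate $u=u_0+g$ as follows:

- $u_0$ is uniform on the sphere $|u_0|^2=n-\epsilon^2$;
- $\mathcal E$ is a uniformly distributed subspace of $u_0^\perp$ of dimension $\gamma+1$;
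- $g$ is uniform on the sphere of radius $\epsilon$ in $\mathcal E$.

The sum has squared norm $n$ and a unitarily invariant law, as required.

Take $M=16c_0/\epsilon^8$. Fix $u_0$ with $D_M(u_0)\le c_0$, and let $z$ be a minimizer in (4). Then $d=u_0-z$ and $\delta=\langle d,u_0\rangle$ satisfy

$$|d|^2\le c_0,\qquad|\delta|\le\epsilon^2/2.$$

Let $d_{\mathcal E}$ be the projection of $d$ onto $\mathcal E$. Since $\mathbb E|d_{\mathcal E}|^2\le(\gamma+1)c_0/(n-1)$, we have $|d_{\mathcal E}|\le\epsilon^2/2$ with probability $1-o(1)$, uniformly in $A$ and $u_0$. Fix such a subspace $\mathcal E$.

*Step 3: Making it exact.* The set

$$A'=\{\zeta\in\mathcal E:\ z+d_{\mathcal E}+\zeta\in A\}$$

contains $-d_{\mathcal E}$ and has positive dimension everywhere by (F1). Put $t=\epsilon^2+\delta$, so that $\epsilon^2/2\le|t|\le3\epsilon^2/2$. Then $|\langle d_{\mathcal E},g\rangle|\le\epsilon|t|$.

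For $\zeta\in\mathcal E$ with $|\zeta|=\sqrt\epsilon$, the variable $|\langle\zeta,g\rangle|^2/\epsilon^3$ has the $\mathrm{Beta}(1,\gamma)$ law. Apply Proposition 3 to $A'$ with $R=\sqrt\epsilon$ and $\eta=\epsilon$. With probability at least

$$p_\epsilon=\frac{1-\epsilon}{1+\epsilon}\,(1-9\epsilon/4)^\gamma,$$

there is $\zeta\in A'$ with $|\zeta|\le\sqrt\epsilon$ and $\langle\zeta,g\rangle=t$. The point $z'=z+d_{\mathcal E}+\zeta$ lies in $A$ and satisfies

$$\langle u-z',u\rangle=\delta+\epsilon^2-\langle\zeta,g\rangle=0,$$

$$|u-z'|\le|d-d_{\mathcal E}|+|g|+|\zeta|\le\sqrt c .$$

Thus $T\le c$. Integrating over $\mathcal E$ and $u_0$, and using Proposition 2, gives

$$\liminf_{n\to\infty}\ \inf_AP(T\le c)\ge p_\epsilon\,P(\Gamma_\gamma\le c_0).$$

Let $\epsilon\to0$ and then $c_0\uparrow c$. ∎

## APPENDIX E
## PROOF OF THEOREM 2: UNKNOWN NOISE LAW

*Proof:* Represent the main error matrix as $\Xi U$, with $U$ independent of $\Xi$. In case (a), $U$ is diagonal with independent uniform phases. In case (b), it is Haar unitary. Likewise, write $\xi'_j=\omega_j\tilde\xi_j$ with independent uniform phases $\omega_j$. These representations preserve the joint law of the errors. Condition on $\Xi$ and the $\tilde\xi_j$.

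In both cases, $U\rho\sim\mathcal{CN}(0,I_n)$. Apply Proposition 1 to

$$A=\{z:\ \theta+\Xi z/(\kappa n)\in V\}$$

and substitute $w=U^Hz$. With probability at least $P(\Gamma_\gamma\le c)$, there is a vector $w$ such that

$$|w-\rho|^2\le c,\qquad v:=\theta+\frac1{\kappa n}\sum_iw_i\xi_i\in V.$$

Fix $(U,\rho)$ in this event, choose such a $w$, and put $t=t(w)$. The pilot phases are still independent and uniform. If $t=0$, then $a=0$ is feasible in (7).

Suppose that $t\ne0$. Form $J$ disjoint groups of $\gamma+1$ pilots. For one group, consider

$$A'=\Big\{z\in\mathbb C^{\gamma+1}:\ v+\sum_jz_j\tilde\xi_j\in V\Big\}.$$

This set contains the origin and has positive dimension everywhere. We apply Proposition 3 with the maximum norm, $z_0=0$, $\eta=0$, $R=2|t|$ and $g=(\omega_j)$.

If $\|z\|_\infty=2|t|$, condition on all phases except that of a largest coordinate. Then $\langle z,g\rangle$ is uniform on a circle of radius $2|t|$. A disc of radius $|t|$ cuts from this circle an arc of angle at most $\pi/3$. Hence $P(|\langle z,g\rangle|\ge|t|)\ge5/6$.

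With probability at least $5/6$, there is therefore $z\in A'$ with $\|z\|_\infty\le2|t|$ and $\langle z,g\rangle=t$. Put $a_j=\bar\omega_jz_j$ in this group and $a_j=0$ elsewhere. Then

$$\sum_ja_j=t,\qquad\sum_j|a_j|\le2(\gamma+1)|t|,\qquad\hat\theta(w,a)=v+\sum_jz_j\tilde\xi_j\in V.$$

So $T^*\le c$. The $J$ groups use independent phases, and the probability that all of them fail is at most $6^{-J}$.

The event $\{T^*\le c\}$ is closed, because the relevant weights range over a locally bounded set. Fubini's theorem now gives

$$P(T^*\le c)\ge(1-6^{-J})\,P(\Gamma_\gamma\le c),$$

which implies (8). ∎

## APPENDIX F
## PROOF OF PROPOSITION 4: LOCAL POWER

*Proof:* Write $w=\rho+z$ with $|z|\le R$, for a fixed $R$. Uniformly in $z$, we have $t(w)=O_p(n^{-1/2})$. For pilot weights satisfying the constraints in (7), it follows that $\sum_ja_j\xi'_j=o_p(n^{-1/2})$ and $\hat\theta-\theta_0=O_p(n^{-1/2})$. A Taylor expansion gives, uniformly,

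$$\kappa\sqrt n\,f(\hat\theta)=Z_n+Q_nz+o_p(1), \tag{20}$$

where $Q_n=n^{-1/2}\Lambda(\xi_1,\dots,\xi_n)$ and $Z_n=\kappa\Lambda h+Q_n\rho$. The law of large numbers and the central limit theorem give $Q_nQ_n^H\to I_\gamma$ and $Z_n\xrightarrow{d}Z+\kappa\Lambda h$.

Any zero of (20) satisfies $|z|\ge|Z_n|-o_p(1)$. Conversely, take $a=t(w)e_1$ and $z=Q_n^H\zeta$. The right side of (20) becomes $Z_n+\zeta+o_p(1)$, which is continuous in $\zeta$. Outside an event of vanishing probability, when $|Z_n|\le R/2$, Brouwer's theorem gives a zero with $\zeta=-Z_n+o_p(1)$.

Since $R$ is arbitrary, $T^*=|Z_n|^2+o_p(1)$. For $T$, use the same argument without pilots, with $\rho=\mathbf 1$, $\kappa=1$ and $Q_n$ restricted to $\mathbf 1^\perp$ in the term $Q_nz$. ∎

## APPENDIX G
## PROOF OF COROLLARY 1: ERROR PROBABILITIES

*Proof:* If $\hat r>r$, some order $m\ge\max(r,m_0)$ is rejected, although $B\in V_m$. Apply Theorem 2 conditionally on the $X_i$. The Chernoff bound gives $P(\Gamma_{\gamma_m}>c_n\gamma_m)\le\pi_n^{\gamma_m}$. The $\gamma_m$ are distinct positive integers, so summation proves (10).

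For (11), regard the errors as matrices and let $\|\cdot\|$ be the operator norm. Put $\gamma=\gamma_{r-1}$ and $c=c_n\gamma$. If $\hat r<r$, then $T^*(r-1)\le c$. The corresponding $\hat\theta$ has rank at most $r-1$, so $\sigma_r(B)\le\|\hat\theta-B\|$. The constraints in (7) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\kappa n\,\sigma_r(B)\le{}&\Big\|\sum_i\rho_i\xi_i\Big\|+\sqrt c\,\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\\&+2(\gamma+1)\Big(\Big|\kappa n-\sum_i\rho_i\Big|+\sqrt{nc}\Big)\max_j\|\xi'_j\|.\end{aligned} \tag{21}$$

Let $\lambda=\sqrt{2\log(p+q)}\ge1$. For fixed $q\times p$ matrices $F_i$ and independent uniform signs $\varepsilon_i$, [22, Theorem 4.1.1] implies

$$\mathbb E\Big\|\sum_i\varepsilon_iF_i\Big\|\le\lambda\Big(\sum_i\|F_i\|^2\Big)^{1/2}.$$

The joint law of the block errors is invariant under sign changes. Hence the first term of (21) has expectation at most $\lambda\nu\sqrt n$, and $\mathbb E\max_j\|\xi'_j\|\le k\lambda\nu/\sqrt\ell$. The second term has expectation at most $\nu\sqrt{nc}$.

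The weights are independent of the pilots, and $\mathbb E|\kappa n-\sum_i\rho_i|\le\sqrt n$. By the condition on $\ell$, the third term has expectation at most $\lambda\nu\sqrt n\,(1+\sqrt c)$. Markov's inequality gives

$$P(\hat r<r)\le\frac{2\lambda\nu(1+\sqrt c)}{\kappa\sqrt n\,\sigma_r(B)}.$$

Since $2\sqrt2/\kappa<4$, this proves (11). ∎

## REFERENCES

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, pp. 321–377, 1936.

[2] L. L. Scharf and J. K. Thomas, "Wiener filters in canonical coordinates for transform coding, filtering, and quantizing," *IEEE Trans. Signal Process.*, vol. 46, pp. 647–654, 1998.

[3] D. N. Lawley, "Tests of significance in canonical analysis," *Biometrika*, vol. 46, pp. 59–66, 1959.

[4] B. K. Gunderson and R. J. Muirhead, "On estimating the dimensionality in canonical correlation analysis," *J. Multivariate Anal.*, vol. 62, pp. 121–136, 1997.

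[5] A.-K. Seghouane and N. Shokouhi, "Estimating the number of significant canonical coordinates," *IEEE Access*, vol. 7, 2019, doi: 10.1109/ACCESS.2019.2933255.

[6] J. G. Cragg and S. G. Donald, "Inferring the rank of a matrix," *J. Econometrics*, vol. 76, pp. 223–250, 1997.

[7] S. S. Wilks, "The large-sample distribution of the likelihood ratio for testing composite hypotheses," *Ann. Math. Statist.*, vol. 9, pp. 60–62, 1938.

[8] M. Drton, "Likelihood ratio tests and singularities," *Ann. Statist.*, vol. 37, pp. 979–1012, 2009.

[9] Q. Chen and Z. Fang, "Improved inference on the rank of a matrix," *Quant. Econ.*, vol. 10, pp. 1787–1824, 2019.

[10] P. Guggenberger, F. Kleibergen, and S. Mavroeidis, "A powerful subvector Anderson–Rubin test in linear instrumental variables regression with conditional heteroskedasticity," arXiv:2103.11371.

[11] I. Andrews and A. Mikusheva, "A geometric approach to nonlinear econometric models," *Econometrica*, vol. 84, pp. 1249–1264, 2016.

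[12] L. Wasserman, A. Ramdas, and S. Balakrishnan, "Universal inference," *Proc. Nat. Acad. Sci. USA*, vol. 117, pp. 16880–16890, 2020.

[13] M. L. Eaton and B. Efron, "Hotelling's $T^2$ test under symmetry conditions," *J. Amer. Statist. Assoc.*, vol. 65, pp. 702–711, 1970.

[14] I. Pinelis, "Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition," *Ann. Statist.*, vol. 22, pp. 357–368, 1994.

[15] B. Klartag, "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets," *J. Geom. Anal.*, vol. 28, 2018, arXiv:1702.02315.

[16] E. Heintze and H. Karcher, "A general comparison theorem with applications to volume estimates for submanifolds," *Ann. Sci. École Norm. Sup.*, vol. 11, pp. 451–470, 1978.

[17] H. Alexander, "Projections of polynomial hulls," *J. Funct. Anal.*, vol. 13, pp. 13–19, 1973.

[18] R. Ibragimov and U. K. Müller, "$t$-statistic based correlation and heterogeneity robust inference," *J. Bus. Econ. Statist.*, vol. 28, pp. 453–468, 2010.

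[19] E. M. Chirka, *Complex Analytic Sets*. Dordrecht, The Netherlands: Kluwer, 1989.

[20] A. B. Owen, *Empirical Likelihood*. Boca Raton, FL, USA: Chapman & Hall/CRC, 2001.

[21] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. Boca Raton, FL, USA: CRC Press, 1992, ch. 6.

[22] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, pp. 1–230, 2015.
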